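# Consistent PCA with Few Component Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

An online PCA algorithm should keep its $k$ components nearly optimal while disturbing them as little as possible. Hara and Yoshida (2026) achieve relative error $\varepsilon$ with total squared movement, or inconsistency, $O(k/\varepsilon)$, and each arrival may alter all $k$ components. We improve both aspects at once. For every $r$ between $\min\{k,c_0/\varepsilon\}$ and $k$, where $c_0$ is an absolute constant, we give a deterministic algorithm with the same accuracy that alters at most $r$ components in every step and has inconsistency $\frac{k}{r\varepsilon}\,\mathrm{polylog}(r)$. We also show that $r=\Omega(\min\{k,1/\varepsilon\})$ and inconsistency $\Omega(\frac{k}{r\varepsilon})$ are necessary. This determines the number of components that must change per step up to a constant factor, and the entire trade-off up to a polylogarithmic factor in $r$.

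## 1 INTRODUCTION

Principal components often serve as features for other computations. When the data grow, a change in the components has two costs. Every altered component forces its feature to be recomputed, and large alterations invalidate conclusions drawn from the old features. We ask how small the two costs can be simultaneously.

Arbitrary vectors $\boldsymbol v_1,\dots,\boldsymbol v_n\in\mathbb R^p$ arrive one at a time. Let $C_t=\sum_{s\le t}\boldsymbol v_s\boldsymbol v_s^\top$, and let $\mathrm{OPT}_t$ be the sum of its $k$ largest eigenvalues, where $k<p$. At step $t$ the algorithm outputs a *frame* $W_t$, that is, a $p\times k$ matrix with orthonormal columns. Its *inconsistency* is $\sum_{t\ge2}\|W_t-W_{t-1}\|_F^2$. It has *width* $r$ if consecutive outputs always differ in at most $r$ columns. Given $\varepsilon\in(0,1)$ and $S>0$, we require that for every $t$,

$$\operatorname{tr}(W_t^\top C_tW_t)\ge \mathrm{OPT}_t-\varepsilon S_t,\qquad S_t:=\max\{S,\mathrm{OPT}_t\}.\tag{1}$$

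Put $\Lambda=1+\ln(S_n/S)$. The choice $S=\mathrm{OPT}_n$ gives $\Lambda=1$ and is the guarantee of Hara and Yoshida (2026), whose regularizer is tuned using $\mathrm{OPT}_n$. The choice $S=\|\boldsymbol v_1\|^2$ needs no advance knowledge and gives a $(1-\varepsilon)$-approximation at all times.

Our main result, Theorem 4.3, achieves width $r$ and inconsistency $O\big(\frac{k\Lambda}{r\varepsilon}\log^{14}(2r)\big)$, with no dependence on $p$ or on eigenvalue gaps. For $\Lambda=1$ the comparison is as follows.

| | Width | Inconsistency |
|---|---|---|
| Hara and Yoshida (2026) | $k$ | $O(k/\varepsilon)$ |
| Theorem 4.3, $r=k$ | $k$ | $\varepsilon^{-1}\,\mathrm{polylog}(k)$ |
| Theorem 4.3, $r=\lceil c_0/\varepsilon\rceil\le k$ | $O(1/\varepsilon)$ | $k\,\mathrm{polylog}(1/\varepsilon)$ |
| Theorems 4.4 and 4.5 (lower bounds) | $r=\Omega(\min\{k,1/\varepsilon\})$ | $\Omega(k/(r\varepsilon))$ |

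The algorithm has two parts. The first produces a slowly moving, nearly optimal subspace by spreading each correction over many steps. The second follows this subspace a few columns at a time, keeping every intermediate frame orthonormal and accurate.

**Related work.** The closest result is that of Hara and Yoshida (2026). They also state an $\Omega(1/\varepsilon)$ lower bound for $k=1$ and ask for lower bounds on the trade-off between accuracy and consistency.

Woodruff and Zhou (2026) study the squared movement of projectors for integer inputs bounded by $M$. They obtain $O(k\varepsilon^{-1}\log(npM))$ for additive error $\varepsilon\operatorname{tr}C_t$. Our theorem with $S=1$ and $r=k$ replaces $k$ by $\mathrm{polylog}(k)$ in this bound and allows less error. They also treat relative error in the residual, an incomparable guarantee, for which they state an $\Omega(k\varepsilon^{-1}\log(n/k))$ lower bound. The argument they outline charges $\Omega(k)$ to each phase in which the optimum moves to an orthogonal subspace. We cannot use such a charge, since a rotation spread over $k$ steps has total squared movement $O(1)$. Theorem 4.5 uses their alternating instance with a different count.

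Width is the PCA analogue of the number of replaced centers in consistent clustering (Lattanzi and Vassilvitskii, 2017), bounded here in every step.

Several ingredients have precedents. Rebuilding on a hierarchy of time scales goes back to Bentley and Saxe (1980). Replacing a light direction by a new data point appears in Shalit and Chechik (2014) and in Woodruff and Zhou (2026). Coordinate descent under orthogonality constraints is studied by Shalit and Chechik (2014) and Han et al. (2024). Lemma A.1 is an elementary instance of the finite-rank perturbation estimates studied by Aleksandrov and Peller (2010).

**Notations.** Logarithms are binary unless written $\ln$, and implicit constants are absolute. For symmetric $A$, $\lambda_i(A)$ is its $i$-th largest eigenvalue, $\|A\|_{F_k}=\sum_{i\le k}\lambda_i(A)$, and $A_+$ is its positive part. We write $\|\cdot\|_*$ for the nuclear norm and $\Pi_X$ for the orthogonal projector onto $X$. Subspaces have dimension $k$ unless stated otherwise, and a frame may stand for its span. Each step of our algorithms uses polynomially many exact real operations and eigendecompositions. Proofs are deferred to Appendix A.

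## 2 MOVING BETWEEN NEAR-OPTIMAL SUBSPACES

We use standard facts about principal angles $\theta_1,\dots,\theta_k\in[0,\pi/2]$ (Edelman et al., 1998). Subspaces $X$ and $Y$ have orthonormal bases $\boldsymbol x_i$ and $\boldsymbol y_i=\cos\theta_i\,\boldsymbol x_i+\sin\theta_i\,\boldsymbol z_i$, where the $\boldsymbol z_i$ with $\theta_i>0$ are orthonormal and orthogonal to $X$. Their geodesic distance is $\rho(X,Y)=(\sum_i\theta_i^2)^{1/2}$. For frames $W$ of $X$ and $U$ of $Y$, their Procrustes distance is given by

$$d(X,Y)^2=\min_{R^\top R=I}\|W-UR\|_F^2=2k-2\|W^\top U\|_*=2\sum_i(1-\cos\theta_i).$$

Both are metrics and are unchanged on passing to orthogonal complements. Moreover $d\le\rho\le2d$, and $\|(I-\Pi_X)\Pi_Y\|_F^2=\sum_i\sin^2\theta_i$ lies in $[d^2/2,d^2]$.

The *deficit* of $X$ for a symmetric matrix $A$ is $D_A(X)=\|A\|_{F_k}-\operatorname{tr}(A\Pi_X)\ge0$. For $\tau\in[\lambda_{k+1}(A),\lambda_k(A)]$, put $H=(A-\tau I)_+$ and $L=(\tau I-A)_+$. Since $\|A\|_{F_k}=k\tau+\operatorname{tr}H$,

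$$D_A(X)=\operatorname{tr}(H(I-\Pi_X))+\operatorname{tr}(L\Pi_X).\tag{2}$$

Also, $C\preceq C'$ implies

$$D_{C'}(X)\le D_C(X)+\|C'\|_{F_k}-\|C\|_{F_k}.\tag{3}$$

Our first tool repairs a subspace after a low-rank update. The old deficit enters with coefficient one, so repairs can be composed.

**Lemma 2.1.** *Let $0\preceq C\preceq C'$ with $\operatorname{rank}(C'-C)\le q$, where $q\ge1$, and let $\Gamma=\min\{\lambda_k(C'),(\|C'\|_{F_k}-\|C\|_{F_k})/q\}$. Given $X$ and $\lambda>0$, one can compute $X'$ with $D_{C'}(X')\le y$ and $d(X,X')^2\le4y/\lambda$, where*
$$y=D_C(X)+65\,q\lambda\log(2+\Gamma/\lambda).$$

The deficit is not convex along geodesics. A longer path avoids almost all of the resulting loss.

**Lemma 2.2.** *For $\eta\in(0,1]$, one can compute a path from $X$ to $Y$ of length at most $8\rho(X,Y)/\sqrt\eta$ on which $D_A\le(1+\eta)\max\{D_A(X),D_A(Y)\}$.*

The last tool approaches a target subspace by changing few columns.

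**Lemma 2.3.** *Let $M\succeq0$ have range in $Y$ and trace at most $k$, and put $\Psi(W)=\operatorname{tr}(M(I-\Pi_W))+d(W,Y)^2$. Given a frame $\bar W$ and an integer $1\le\ell\le k$, one can change at most $\ell$ columns to obtain a frame $W$ with*
$$\Psi(W)\le\Big(1-\frac{\ell}{100k}\Big)\Psi(\bar W),\qquad\|W-\bar W\|_F^2\le\Psi(\bar W)-\Psi(W).$$

## 3 CONSISTENT PCA WITH UNRESTRICTED WIDTH

We first ignore the width and allow data to arrive in batches. The input consists of matrices $0\preceq C_0\preceq\dots\preceq C_n$ with $\operatorname{rank}(C_t-C_{t-1})\le m$, where $1\le m\le k$, and tolerances $0<B_0\le\dots\le B_n$. Define

$$\delta_t(X)=\frac{D_{C_t}(X)}{B_t},\qquad\sigma(s,t)=\sum_{u=s+1}^t\frac{\mathrm{OPT}_u-\mathrm{OPT}_{u-1}}{B_u}.$$

By (3), $\delta_t(X)\le\delta_s(X)+\sigma(s,t)$ for $s\le t$. We assume that a number $\kappa\ge2$ is known such that

$$\min\{m\lambda_k(C_t)/B_t,\ \sigma(0,t)\}\le\kappa\quad\text{for all }t.\tag{4}$$

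### 3.1 Algorithm

Let $T_j=(144^j\,j!)^2$ and $\eta_j=(j+1)^{-2}$, and let $J\ge0$ be least with $mT_J\ge k$.

For $0\le t-s\le T_j$, the procedure $\mathrm{Repair}_j(X,s,t)$ returns $X$ if $\sigma(s,t)\le\eta_j$. Otherwise it applies Lemma 2.1 to $C_s$ and $C_t$ with
$$q=mT_j,\qquad\lambda=\frac{\eta_jB_t}{10^4q\,\ell_j},\qquad\ell_j=\log(\kappa T_j/\eta_j).$$

Level $j$ maintains a slowly moving subspace $U^j_t$ and a nearby accurate subspace $X^j_t$. For $t\le0$, set $C_t=C_0$ and $B_t=B_0$, and let all these subspaces equal a fixed optimal subspace $X_0$ for $C_0$.

**Algorithm 1: Cascade (step $t\ge1$)**

1. Let $s$ be the time of the last reset, initially $0$. If $\sigma(s,t)>1$, *reset* $U^{J+1}_t=X^{J+1}_t$ to an optimal subspace for $C_t$. Otherwise keep its previous value.
2. For $j=J,\dots,0$, let $s$ be the multiple of $T_j$ with $t\in(s,s+T_j]$. For $j<J$, call this block *quiet* if $\sigma(s-3T_{j+1},s)\le\eta_{j+1}$. For $j=J$, call it quiet if no reset occurred in $(s-T_J,s]$. All other blocks are *busy*.
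   - In a quiet block, set $U^j_t=Z=U^{j+1}_{t-T_j}$.
   - In a busy block, let $Y=\mathrm{Repair}_j(X^{j+1}_{s-T_j},s-T_j,s)$. Fix for the block a path consisting of a shortest geodesic from $X^{j+1}_{s-T_j}$ to $Y$, followed by the path of Lemma 2.2, for $C_s$ and $\eta_j$, from $Y$ to $X^{j+1}_s$. Let $U^j_t$ be the point at fraction $(t-s)/T_j$ of its length. Set $Z=Y$ if this point is on the first part, and $Z=U^j_t$ otherwise.
   - In either case, set $X^j_t=\mathrm{Repair}_j(Z,s,t)$.
3. Output $X_t=X^0_t$.

### 3.2 Theoretical Guarantees

**Lemma 3.1.** *There is an absolute constant $K$ such that Algorithm 1 satisfies $\delta_t(X_t)\le K$ and $d(X_t,X_{t-1})^2\le Km\log\kappa$ for every $t$. Moreover,*
$$\sum_{t=1}^n d(X_t,X_{t-1})^2=O\big(m\,\sigma(0,n)\log\kappa\,\log^{13}(2k/m)\big).$$

For constant $\kappa$, the bound on a single step has no logarithmic factor. This is what yields the optimal width below.

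## 4 CONSISTENT PCA WITH BOUNDED WIDTH

We return to single arrivals and assume $c_0/\varepsilon\le r\le k$. The constants are
$$K_1=10K+134,\quad c_1=200\ln(4K_1+4),\quad c_2=2K+4K_1+35,\quad c_0=4c_1c_2.$$
Set $m=\lceil c_1k/r\rceil$, $B_t=\varepsilon S_t/c_2$ and $\mu_t=B_t/m$, and define $\sigma$ from these tolerances. Since $m\le2c_1k/r\le\varepsilon k/(2c_2)$, we have $m\le k$ and

$$\mu_t\ge\frac{2S_t}{k}\ge\lambda_k(C_t),\qquad\sigma(0,n)\le\frac{c_2}{\varepsilon}\int_0^{\mathrm{OPT}_n}\frac{dx}{\max\{S,x\}}\le\frac{c_2\Lambda}{\varepsilon}.\tag{5}$$

### 4.1 Algorithm

Run Algorithm 1 on $C_0,C_m,C_{2m},\dots$ with tolerances $B_0,B_m,B_{2m},\dots$. By (5), we may take $\kappa=2$. In this section, $X_s$ denotes its output for $C_s$.

**Algorithm 2: Follow**

Start with a frame $W$ of $X_0$. For $s=0,m,2m,\dots$, set
$$Y\leftarrow X_s,\qquad M\leftarrow\Pi_YC_s\Pi_Y,\qquad\alpha\leftarrow\min\{1,d(W,Y)^2/m\},$$
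and process $t=s+1,\dots,s+m$ as follows.

1. If $\sigma(s,t)>1$, call the step *urgent*, set $\alpha\leftarrow1$, and perform an *insertion*:
   - Take the column $\boldsymbol w$ of $W$ minimizing $\boldsymbol w^\top M\boldsymbol w$. Replace it by a unit vector orthogonal to the other columns so that the new span contains $\boldsymbol v_t$.
   - Take a unit eigenvector $\boldsymbol x\in Y$ of $M$ with least eigenvalue $\nu$. Set $M\leftarrow M-\nu\boldsymbol x\boldsymbol x^\top+\boldsymbol v_t\boldsymbol v_t^\top$, and replace $Y$ by a subspace containing $Y\cap\boldsymbol x^\perp$ and $\boldsymbol v_t$.
2. Update $W$ by Lemma 2.3 with target $Y$, matrix $\alpha M/\mu_t$ and $\ell=r-1$. Output $W_t=W$.

### 4.2 Theoretical Guarantees

**Lemma 4.1.** *Algorithm 2 is well defined, has width $r$, and satisfies (1).*

**Lemma 4.2.** *The inconsistency of Algorithm 2 is $O\big(m\,\sigma(0,n)+\sum_s d(X_s,X_{s+m})^2\big)$.*

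Together with Lemma 3.1, these give the main result.

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$, $S>0$ and integer $r$ with $\min\{k,c_0/\varepsilon\}\le r\le k$, there is a deterministic online algorithm of width $r$ that satisfies (1) and has inconsistency*
$$O\Big(\frac{k\Lambda}{r\varepsilon}\log^{14}(2r)\Big).$$

The range of $r$ is optimal up to a constant factor.

**Theorem 4.4.** *Let $\varepsilon\le1/6000$ and $p\ge2k$. Every online algorithm, possibly randomized, that always satisfies (1) has width $\Omega(\min\{k,1/\varepsilon\})$. This holds even for $S=\mathrm{OPT}_n$ and streams of at most $2k$ vectors with norms in $[1,\sqrt2]$.*

Throughout this range, the inconsistency is optimal up to the polylogarithmic factor in $r$.

**Theorem 4.5.** *Let $\varepsilon\le1/100$, $p\ge2k$, $S>0$ and $\Lambda_0\ge1$. There is a stream with $\mathrm{OPT}_n=Se^{\Lambda_0-1}$, and hence $\Lambda=\Lambda_0$, on which every sequence of frames of width $r$ satisfying (1) has inconsistency $\Omega(k\Lambda/(r\varepsilon))$.*

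The case $k=r=1$ implies Theorem 3.3 of Hara and Yoshida (2026). It also repairs their argument, whose input admits the constant optimal output $(1,0)^\top$.

## 5 CONCLUSIONS

For small $\varepsilon$, online PCA needs $\Theta(\min\{k,1/\varepsilon\})$ component changes per step in the worst case. Above this threshold, the optimal inconsistency at width $r$ is $k\Lambda/(r\varepsilon)$ up to a polylogarithmic factor in $r$. The improvement is asymptotic: our constants are large, and we have not optimized the exponent $14$. The exact logarithmic factor and an analogue for spectral clustering are left open.

# Appendix

## A Proofs

### A.1 Proof of Lemma 2.1

Let $g(x)=\max\{0,1-|x|\}$.

**Lemma A.1.** *If $A,A'$ are symmetric and $\operatorname{rank}(A'-A)\le q$, then $\|g(A')-g(A)\|_*\le16q$.*

*Proof.* Put $u(x)=1/(1+x^2)$. We have $|x|=\frac2\pi\int_0^\infty(1-u(x/s))\,ds$ and $g(x)=\frac12|x+1|+\frac12|x-1|-|x|$. Hence $g=\frac2\pi\int_0^\infty g_s\,ds$, where
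$$g_s(x)=u(x/s)-\tfrac12u((x+1)/s)-\tfrac12u((x-1)/s).$$
Since $0\le u\le1$ and $|u''|\le2$, we have $|g_s|\le\min\{1,s^{-2}\}$.

Now $u(A)=\frac12\big((I+iA)^{-1}+(I-iA)^{-1}\big)$, and inversion preserves the rank of a difference. So $g_s(A')-g_s(A)$ has rank at most $6q$ and nuclear norm at most $12q\min\{1,s^{-2}\}$. Integrating gives $48q/\pi\le16q$. ∎

Put $\tau=\lambda_k(C')$, $A=C-\tau I$, $A'=C'-\tau I$ and $f_a(x)=\max\{-a,\min\{x,a\}\}$. For symmetric $F$, define
$$\mathcal L(F)=\operatorname{tr}F_+-\operatorname{tr}(F\Pi_X)=\operatorname{tr}(F_+(I-\Pi_X))+\operatorname{tr}((-F)_+\Pi_X).$$
This equals $\max_{0\preceq Q\preceq I}\operatorname{tr}(F(Q-\Pi_X))$, so $\mathcal L$ is $1$-Lipschitz in the nuclear norm. On functions $\varphi$ with $\varphi(0)=0$ and $x\varphi(x)\ge0$, the quantity $\mathcal L(\varphi(F))$ is additive, positively homogeneous, and monotone in $|\varphi|$.

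**Step 1: $\mathcal L(f_\lambda(A'))\le y$.** All positive eigenvalues of $A$ are among its top $k$. By interlacing, at most $q$ of its top $k$ eigenvalues are negative. Thus $\mathcal L(f_\lambda(A))\le D_{f_\lambda(A)}(X)+q\lambda$. Both $f_\lambda(x)$ and $x-f_\lambda(x)$ are nondecreasing, so $D_C=D_A=D_{f_\lambda(A)}+D_{A-f_\lambda(A)}$. Therefore

$$\mathcal L(f_\lambda(A))\le D_C(X)+q\lambda.\tag{6}$$

Let $h\ge0$ be the least integer with $a:=2^h\lambda\ge\Gamma$. Summing the identity $f_b(x)-\frac12f_{2b}(x)=\frac b2\big(g(x/b-1)-g(x/b+1)\big)$ over $b=2^i\lambda$ with weights $2^{-i}$ gives
$$\psi(x):=f_\lambda(x)-2^{-h}f_a(x)=\frac\lambda2\sum_{i=0}^{h-1}\Big(g\big(\tfrac{x}{2^i\lambda}-1\big)-g\big(\tfrac{x}{2^i\lambda}+1\big)\Big).$$
Hence $\|\psi(A')-\psi(A)\|_*\le16hq\lambda$. Also $x\psi(x)\ge0$ and $|\psi|\le(1-2^{-h})|f_\lambda|$.

Suppose first that $a\ge\tau$. The spectra of $A$ and $A'$ lie in $[-a,\infty)$, where $2^{-h}f_a(x)=\lambda-2\lambda g((x+a)/(2a))$. Lemma A.1 and (6) give
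$$\mathcal L(f_\lambda(A'))\le D_C(X)+(16h+33)q\lambda.$$

Otherwise $qa\ge\|C'\|_{F_k}-\|C\|_{F_k}$. By (2) and (3), $\mathcal L(f_a(A'))\le\mathcal L(A')=D_{C'}(X)\le D_C(X)+qa$. Hence
$$\begin{aligned}\mathcal L(f_\lambda(A'))&=\mathcal L(\psi(A'))+2^{-h}\mathcal L(f_a(A'))\\&\le(1-2^{-h})(D_C(X)+q\lambda)+16hq\lambda+2^{-h}D_C(X)+q\lambda\\&\le D_C(X)+(16h+2)q\lambda.\end{aligned}$$
Since $h\le1+\log(2+\Gamma/\lambda)$, both bounds are at most $y$.

**Step 2: construction of $X'$.** In an ordered eigenbasis, write $A'=\operatorname{diag}(H_1,\dots,H_k,-L_1,\dots,-L_{p-k})$ with all $H_j,L_i\ge0$. For a $(p-k)\times k$ matrix $Z$ of operator norm at most one, the columns of
$$\begin{pmatrix}(I-Z^\top Z)^{1/2}\\Z\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-Z^\top\\(I-ZZ^\top)^{1/2}\end{pmatrix}$$
are orthonormal bases of a subspace $X_Z$ and of its complement. Polar decomposition of the top block of a frame shows that $X=X_Z$ for some $Z$. We have
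$$D_{C'}(X_Z)=\sum_{i,j}(L_i+H_j)Z_{ij}^2,\qquad\mathcal L(f_\lambda(A'))=\sum_{i,j}\big(\min\{L_i,\lambda\}+\min\{H_j,\lambda\}\big)Z_{ij}^2.$$

Zero the rows of $Z$ with $L_i>\lambda$ to get $Z_1$. Then zero the columns with $H_j>\lambda$ to get $Z_2$, and let $X'=X_{Z_2}$. By Step 1,
$$D_{C'}(X')\le y,\qquad\|Z-Z_1\|_F^2+\|Z_1-Z_2\|_F^2\le y/\lambda.$$

The inequality of Powers and Størmer (1970) states that $\|E^{1/2}-F^{1/2}\|_F^2\le\|E-F\|_*$ for $E,F\succeq0$. Since $Z^\top Z-Z_1^\top Z_1=(Z-Z_1)^\top(Z-Z_1)$, it gives $d(X_Z,X_{Z_1})^2\le2\|Z-Z_1\|_F^2$. The same argument for the complements gives $d(X_{Z_1},X_{Z_2})^2\le2\|Z_1-Z_2\|_F^2$. Thus $d(X,X')^2\le4y/\lambda$. ∎

### A.2 Proof of Lemma 2.2

Use the principal vectors of $X$ and $Y$. For each $i$ with $\theta_i>0$, let $\boldsymbol x_i(\phi)=\cos\phi\,\boldsymbol x_i+\sin\phi\,\boldsymbol z_i$. These vectors rotate in mutually orthogonal planes, so they can be moved independently. The $i$-th one contributes
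$$h_i(\phi)=\boldsymbol x_i(\phi)^\top A\boldsymbol x_i(\phi)=\min h_i+a_i\sin^2(\phi-\phi_i^*)$$
to the variance, for some $a_i\ge0$ and $\phi_i^*$. Put $b_i=\max h_i-h_i(0)$. All the maxima can be attained together, so $\sum_ib_i\le D_A(X)$.

Let $\xi=\arctan\sqrt\eta\ge\pi\sqrt\eta/4$. The arcs $[0,\theta_i]$ and $[\theta_i-\pi,0]$ both lead from $\boldsymbol x_i$ to $\pm\boldsymbol y_i$. If $\theta_i>\xi$, choose one whose interior avoids $\phi_i^*$ modulo $\pi$. If $\theta_i\le\xi$, choose $[0,\theta_i]$. Should this short arc contain $\phi_i^*$ modulo $\pi$, then
$$h_i(0)-\min h_i\le a_i\sin^2\xi=\eta a_i\cos^2\xi\le\eta b_i.$$
So on every chosen arc, $h_i\ge\min\{h_i(0),h_i(\theta_i)\}-\eta b_i$. The arc has length at most $\pi\theta_i/\xi\le4\theta_i/\sqrt\eta$.

First traverse, simultaneously and at constant speeds, the arcs with $h_i(\theta_i)\ge h_i(0)$. Then traverse the others. The deficit is at most $(1+\eta)D_A(X)$ in the first stage and at most $D_A(Y)+\eta D_A(X)$ in the second. Each stage has length at most $4\rho(X,Y)/\sqrt\eta$. ∎

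### A.3 Proof of Lemma 2.3

Let $\Psi_0=\Psi(\bar W)\le3k$ and $\Phi(W)=\Psi(W)+\|W-\bar W\|_F^2$. We claim that if $\Phi(W)\le\Psi_0$ and $\Psi(W)>0.99\Psi_0$, then one column change lowers $\Phi$ by at least $\Psi_0/(100k)$. Starting from $\bar W$, apply this claim $\ell$ times or until $\Psi(W)\le0.99\Psi_0$. This gives both assertions of the lemma.

To prove the claim, use the principal vectors of $W$ and $Y$. Write $W=[\boldsymbol x_1\cdots\boldsymbol x_k]R$ and $U=[\boldsymbol y_1\cdots\boldsymbol y_k]R$ with $R$ orthogonal. Define the convex function
$$F(V)=\operatorname{tr}(V^\top MV)+2\operatorname{tr}(V^\top(U+\bar W)).$$
Every frame $V$ satisfies $\Phi(V)\le\operatorname{tr}M+4k-F(V)$, with equality at $V=W$. So it suffices to increase $F$. Put $\nu_i=\boldsymbol y_i^\top M\boldsymbol y_i$, and note that $\Pi_Y\boldsymbol x_i=\cos\theta_i\,\boldsymbol y_i$ and $\Pi_Y\boldsymbol z_i=\sin\theta_i\,\boldsymbol y_i$.

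*Case 1: some $i$ has $\cos\theta_i<1/2$ and $\nu_i>8$.* Then $\boldsymbol z_i^\top M\boldsymbol z_i>6$. Some column $\boldsymbol w_j$ has $\boldsymbol w_j^\top M\boldsymbol w_j\le1$. Replace it by $\pm\boldsymbol z_i$, with the sign that makes its inner product with column $j$ of $U+\bar W$ nonnegative. This raises $F$ by at least $6-1-4=1\ge\Psi_0/(3k)$.

*Case 2: there is no such $i$.* Then $\nu_i+2\le10(1+\nu_i\cos\theta_i)^2$ for all $i$. Since $\boldsymbol z_i^\top(M\boldsymbol x_i+\boldsymbol y_i)=\sin\theta_i(1+\nu_i\cos\theta_i)$,
$$\|(I-\Pi_W)(MW+U)\|_F^2\ge\frac1{10}\sum_i(\nu_i+2)\sin^2\theta_i\ge\frac{\Psi(W)}{10}>0.099\Psi_0.$$
Also $\|(I-\Pi_W)\bar W\|_F^2\le\|W-\bar W\|_F^2\le0.01\Psi_0$.

Let $\boldsymbol b_j$ be column $j$ of $MW+U+\bar W$, and put $a_j=\boldsymbol w_j^\top\boldsymbol b_j$ and $\boldsymbol g_j=(I-\Pi_W)\boldsymbol b_j$. The triangle inequality gives $\sum_j\|\boldsymbol g_j\|^2\ge\Psi_0/25$, while $\sum_ja_j\le3k$. Let
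$$\gamma=\max_j\Big(\sqrt{a_j^2+\|\boldsymbol g_j\|^2}-a_j\Big).$$
Then $\|\boldsymbol g_j\|^2\le2\gamma a_j+\gamma^2$, so $\Psi_0/25\le k(6\gamma+\gamma^2)$. As $\Psi_0\le3k$, this implies $\gamma\ge\Psi_0/(175k)$.

For a maximizing $j$, replace $\boldsymbol w_j$ by the normalization of $a_j\boldsymbol w_j+\boldsymbol g_j$, which is orthogonal to the other columns. By convexity, $F$ rises by at least $2\gamma\ge\Psi_0/(100k)$. ∎

### A.4 Proof of Lemma 3.1

**Repairs.** Let $X'=\mathrm{Repair}_j(X,s,t)$ with $\delta_s(X)\le150$. If Lemma 2.1 is invoked, then (4) gives $q\Gamma\le\kappa T_jB_t$, so $\Gamma/\lambda\le10^4\ell_j2^{\ell_j}$. As $\ell_j\ge1$, the additive term in that lemma is at most $65q\lambda(14+2\ell_j)\le\eta_jB_t$. The squared distance is $O(q\ell_j/\eta_j)$, and $\ell_j=O((j+1)^2\log\kappa)$. Hence, for an absolute constant $c\ge2$,

$$\delta_t(X')\le\delta_s(X)+\eta_j,\qquad\rho(X,X')\le\Delta_j:=c(j+1)^2\sqrt{mT_j\log\kappa}.\tag{7}$$

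This also holds when the procedure returns $X$ unchanged.

**Invariants.** Put $\beta_{J+1}=1$ and $\beta_j=(1+\eta_j)^3\beta_{j+1}$, so that $\beta_j\le e^{\pi^2/2}<150$. Put $\omega_j=96(j+1)\Delta_{j+1}/T_j$. The definition of $T_j$ gives

$$T_j\,\omega_{j+1}=\frac{96(j+3)^2}{144(j+1)^2}\Delta_{j+1}\le6\Delta_{j+1}.\tag{8}$$

We show by downward induction on $j\le J$ that, for all $t$:

- (i) $\delta_t(X^j_t)\le\beta_j$ and $\rho(U^j_t,X^j_t)\le2\Delta_j$;
- (ii) $U^j_t=X^j_t$ whenever $\sigma(t-2T_j,t)\le\eta_j$;
- (iii) $\rho(U^j_t,U^j_{t-1})\le\omega_j$.

These are trivial for $t\le0$, and level $J+1$ satisfies (i) and (ii) by construction. Fix a block $(s,s+T_j]$ of level $j$.

If the block is quiet, then $U^{j+1}_u=X^{j+1}_u$ for all $u\in[s-T_j,s]$. This follows from (ii) for $j<J$ and from the definition for $j=J$. Thus $\delta_s(Z)\le\beta_{j+1}+\eta_j$. If the block is busy, (7) and Lemma 2.2 give $\delta_s(Z)\le(1+\eta_j)(\beta_{j+1}+\eta_j)$. In both cases $\rho(U^j_t,Z)\le\Delta_j$, and another application of (7) proves (i).

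Under the hypothesis of (ii), both calls to $\mathrm{Repair}_j$ return their inputs, since $s-T_j\ge t-2T_j$. This proves (ii).

For (iii), observe that every block, quiet or busy, ends at $U^j_{s+T_j}=X^{j+1}_s$. So every block starts at $U^j_s=X^{j+1}_{s-T_j}$. In a quiet block, level $J$ does not move, and a level $j<J$ repeats the steps of level $j+1$ with delay $T_j$. These steps have length at most $\omega_{j+1}\le\omega_j$.

In a busy block with $j<J$, induction and (8) give
$$\rho(X^{j+1}_{s-T_j},X^{j+1}_s)\le4\Delta_{j+1}+T_j\omega_{j+1}\le10\Delta_{j+1}.$$
For $j=J$ the final bound also holds, because all distances are at most $\pi\sqrt k/2\le\Delta_{J+1}$. The path therefore has length at most $\Delta_j+8(j+1)(\Delta_j+10\Delta_{j+1})\le T_j\omega_j$. This proves (iii).

At level $0$ we get $\delta_t(X_t)<150$ and $\rho(X_t,X_{t-1})\le\omega_0+4\Delta_0=O(\sqrt{m\log\kappa})$. These are the first two claims.

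**Total movement.** Let $\sigma=\sigma(0,n)$, and let $N_j$ count the busy blocks of level $j$. There are at most $\sigma$ resets, so $N_J\le\sigma$. For $j<J$, each step lies in at most $3T_{j+1}/T_j$ of the windows that define quietness. Hence
$$N_j\le\frac{3T_{j+1}\,\sigma}{T_j\,\eta_{j+1}}=O((j+1)^4\sigma).$$
A busy block has squared movement at most $T_j\omega_j^2=O((j+1)^8m\log\kappa)$. Quiet blocks of a level $j<J$ copy each step of level $j+1$ at most once. Therefore
$$\sum_t\rho(U^0_t,U^0_{t-1})^2\le\sum_{j\le J}N_jT_j\omega_j^2=O\big((J+1)^{13}m\sigma\log\kappa\big).$$
By (ii), $X_t\ne U^0_t$ for at most $2\sigma$ values of $t$, and their distance is then at most $2\Delta_0$. Passing from $U^0_t$ to $X_t$ thus costs a constant factor and an additive $O(m\sigma\log\kappa)$. Finally, $J+1=O(\log(2k/m))$. ∎

### A.5 Proof of Lemma 4.1

The width is at most $1+(r-1)$. Fix a block starting at $s$, and write $X=X_s$, $M_0=\Pi_XC_s\Pi_X$ and $Q=I-\Pi_W$. At time $t$, let $G$ be the sum of $\boldsymbol v_u\boldsymbol v_u^\top$ over the urgent steps of the block so far.

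Since $G\preceq C_t$ has rank at most $m\le k$, we have
$$\operatorname{tr}M\le\operatorname{tr}M_0+\operatorname{tr}G\le2\,\mathrm{OPT}_t\le k\mu_t.$$
Also $M\succeq0$ has range in $Y$, so Lemma 2.3 applies. Each discarded eigenvalue is at most $\mu_t$. Hence $M_0+G=M+N$ with $N\succeq0$ and $\operatorname{tr}N\le B_t$. Define
$$h=\operatorname{tr}(MQ)/\mu_t,\qquad E=h+d(W,Y)^2,\qquad\Psi=\alpha h+d(W,Y)^2.$$

**The deficit is controlled by $E$.** Take $H$ and $L$ from (2) for $C_s$ and $\tau=\lambda_k(C_s)\le\mu_s$. Then $H\preceq C_s\preceq H+\tau I$ and $L\preceq\tau I$. The triangle inequality gives
$$\big|\,\|QH^{1/2}\|_F-\|Q\Pi_XH^{1/2}\|_F\big|\le\|(I-\Pi_X)H^{1/2}\|_F,$$
$$\|\Pi_WL^{1/2}\|_F\le\|\Pi_XL^{1/2}\|_F+\sqrt\tau\,d(W,X).$$
Squaring and using (2) and $D_{C_s}(X)\le KB_s$, we obtain

$$D_{C_s}(W)\le2KB_s+2\operatorname{tr}(M_0Q)+2\mu_sd(W,X)^2,\tag{9}$$
$$\operatorname{tr}(M_0Q)\le2D_{C_s}(W)+2KB_s+\mu_sd(W,X)^2.\tag{10}$$

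The non-urgent steps form a prefix of the block, during which $\mathrm{OPT}$ grows by at most $B_t$. The urgent steps raise it by at most $\operatorname{tr}G$. So
$$D_{C_t}(W)\le D_{C_s}(W)+B_t+\operatorname{tr}(GQ).$$
The subspaces $X$ and $Y$ share at least $k-m$ dimensions, so $d(W,X)^2\le2d(W,Y)^2+4m$. Combining these facts with (9) and $M_0+G=M+N$ gives

$$D_{C_t}(W)\le(2K+11)B_t+4\mu_tE.\tag{11}$$

**Within a block.** Suppose that $E\le K_1m$ at the start of the block. This holds for the first block, where $E=0$. The choice of $\alpha$ then gives $\Psi\le\alpha(K_1+1)m$ initially. Put $\zeta=1-(r-1)/(100k)$. We claim that after $i$ steps,

$$\Psi\le\alpha b_i\quad\text{and}\quad E\le b_i,\qquad\text{where } b_i=\zeta^i(K_1+1)m+5i.\tag{12}$$

The first inequality implies the second. For $\alpha>0$ this follows from $\alpha E\le\Psi$. For $\alpha=0$, the first inequality forces $W$ to span $Y$, so $E=0$. Consequently, raising $\alpha$ to $1$ preserves (12), and so does increasing $\mu_t$.

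An insertion raises $h$ by at most $1$, since the new vector is fully captured and the removed column has $\boldsymbol w^\top M\boldsymbol w\le\mu_t$. It raises $d(W,Y)^2$ by at most $4$. Indeed, for a frame $U$ of $Y$ containing $\boldsymbol x$, only one row and one column of $W^\top U$ change, so its nuclear norm drops by at most $2$. Lemma 2.3 then multiplies $\Psi$ by at most $\zeta$. This proves (12).

Thus $E\le(K_1+6)m$ throughout the block, and (11) gives $D_{C_t}(W_t)\le c_2B_t=\varepsilon S_t$.

**The next block.** Since $\zeta^m\le e^{-c_1/200}=1/(4K_1+4)$, we have $E\le6m$ at time $t=s+m$. Hence

$$D_{C_t}(W_t)\le(2K+35)B_t,\qquad d(W_t,X_s)^2\le16m.\tag{13}$$

Lemma 3.1 gives $d(W_t,X_t)^2\le(32+2K)m$. By (10) for the new block, its initial value of $E$ is at most $(6K+70)m+2(32+2K)m=K_1m$. This completes the induction over blocks. ∎

### A.6 Proof of Lemma 4.2

Let $\xi_s=d(W_s,X_s)^2$. Let $\chi_s$ be $1$ if the block starting at $s$ has an urgent step, and $0$ otherwise. Then $\xi_0=0$ and $\sum_s\chi_s\le\sigma(0,n)$. The block starts with $\Psi\le\alpha(K_1+1)m\le(K_1+1)\xi_s$.

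Suppose $\chi_s=0$. Then $\Psi$ never increases, so by Lemma 2.3 the block contributes at most $(K_1+1)\xi_s$ to the inconsistency. Since $Y=X_s$ throughout, a complete block ends with $d(W_{s+m},X_s)^2\le\zeta^m(K_1+1)\xi_s\le\xi_s/4$.

Suppose $\chi_s=1$. The initial value of $\Psi$, its increase when $\alpha$ is raised, and its increases at insertions sum to $O(m)$. So the calls to Lemma 2.3 have total squared movement $O(m)$. Each insertion has squared movement at most $4$. As each step consists of at most two such moves, the block contributes $O(m)$.

Using (13) in the second case, we get
$$\xi_{s+m}\le\xi_s/2+32m\chi_s+2d(X_s,X_{s+m})^2.$$
Summing gives $\sum_s\xi_s\le64m\,\sigma(0,n)+4\sum_sd(X_s,X_{s+m})^2$, and the lemma follows. ∎

### A.7 Proof of Theorem 4.3

If $r\ge c_0/\varepsilon$, use Algorithm 2. Passing to the subsequence $C_0,C_m,\dots$ does not increase the total value of $\sigma$, because $B_t$ is nondecreasing. Lemmas 3.1, 4.1 and 4.2, together with (5) and $m=\Theta(k/r)$, give the claim with exponent $13$.

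Otherwise $r=k$. Use Algorithm 1 with $m=1$, $B_t=\varepsilon S_t/K$ and $\kappa=2k$. Whenever $\sigma(s,t)>k$, where $s$ is the time of the last start, restart it with initial matrix $C_t$. Then (4) holds in every run, and (1) follows from Lemma 3.1.

Output the frame of $X_t$ nearest to $W_{t-1}$, so that $\|W_t-W_{t-1}\|_F=d(X_t,X_{t-1})$. There are at most $\sigma(0,n)/k$ restarts, each costing at most $2k$. The runs cost $O(\sigma(0,n)\log^{14}(2k))$ in total, and $\sigma(0,n)\le K\Lambda/\varepsilon$ as in (5). ∎

### A.8 Proof of Theorem 4.4

Let $V=\operatorname{span}(\boldsymbol e_1,\dots,\boldsymbol e_k)$ and $m=\lceil6000\varepsilon k\rceil\le k$. Let $Z\subseteq V$ be a uniformly random $m$-dimensional subspace with orthonormal basis $\boldsymbol z_1,\dots,\boldsymbol z_m$. The stream is $\boldsymbol e_1,\dots,\boldsymbol e_k$, followed by $\boldsymbol z_j+\boldsymbol e_{k+j}$ for $j=1,\dots,m$. The value $S=\mathrm{OPT}_n\le3k$ does not depend on $Z$.

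By (1), $\|(I-\Pi_V)W_k\|_F^2\le3\varepsilon k$. So there is a frame $U$ of $V$, independent of $Z$, with $\|W_k-U\|_F^2\le6\varepsilon k$. Call an index $i$ *exposed* if column $\boldsymbol u_i$ satisfies $\|\Pi_Z\boldsymbol u_i\|^2\ge m/(2k)$. This random variable has mean $m/k$ and second moment $\frac{m(m+2)}{k(k+2)}\le3m^2/k^2$. By the Paley–Zygmund inequality, the expected number of exposed indices is at least $k/12$.

On $\operatorname{span}(\boldsymbol z_j,\boldsymbol e_{k+j})$, the matrix $C_n$ equals $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Its smaller eigenvalue is $(3-\sqrt5)/2$, and the corresponding unit eigenvector has squared inner product $(5-\sqrt5)/10$ with $\boldsymbol z_j$. Hence (2) applies with $\tau=1$. The matrix $L=(I-C_n)_+\preceq I$ satisfies $\boldsymbol u^\top L\boldsymbol u\ge\|\Pi_Z\boldsymbol u\|^2/6$ for $\boldsymbol u\in V$.

Suppose that $N$ exposed indices have the same column in $W_k$ and $W_n$. Restricting to those columns gives
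$$\sqrt{\frac{Nm}{12k}}\le\|L^{1/2}W_n\|_F+\|W_k-U\|_F\le\sqrt{3\varepsilon k}+\sqrt{6\varepsilon k}.$$
Thus $N\le216\varepsilon k^2/m\le k/24$. In expectation, at least $k/24$ columns therefore change during the last $m$ steps. So $r\ge k/(24m)=\Omega(\min\{k,1/\varepsilon\})$. ∎

### A.9 Proof of Theorem 4.5

Let $V_0$ and $V_1$ be orthogonal coordinate subspaces. Put
$$\gamma=\frac1{1-20\varepsilon},\qquad a_i=\frac{S\gamma^i}{2k},\qquad N=\Big\lfloor\frac{\Lambda_0-1+\ln2}{\ln\gamma}\Big\rfloor=\Omega(\Lambda_0/\varepsilon).$$
In phase $i=0,\dots,N$, insert $k$ multiples of coordinate vectors that raise the diagonal entries on $V_{i\bmod2}$ to $a_i$. Since $ka_N\le Se^{\Lambda_0-1}$, one last vector in $V_{N\bmod2}$ can bring $\mathrm{OPT}_n$ to exactly this value.

At the end of phase $i$, we have $\mathrm{OPT}_t=ka_i$ and $S_t\le2ka_i$. All eigenvalues outside $V_{i\bmod2}$ are at most $(1-20\varepsilon)a_i$. So (1) forces $\|(I-\Pi_{V_{i\bmod2}})W_t\|_F^2\le k/10$.

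The frames at the ends of consecutive phases are therefore at Frobenius distance at least $\sqrt{0.9k}-\sqrt{0.1k}=\sqrt{0.4k}$. Each column is displaced by at most $2$, so the column displacements sum to at least $k/5$. By the triangle inequality, so do the lengths of the individual column changes in the phase.

There are at most $kr$ such changes. By Cauchy–Schwarz, their squared lengths sum to at least $(k/5)^2/(kr)=k/(25r)$. Summing over phases $1,\dots,N$ proves the theorem. ∎
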